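# Rigidity of the Kullback-Leibler dual geometry on the Gaussian distributions in two or more variables, and its conformal deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshizawa and Tanabe constructed a class of dually flat geometries, indexed by $(\beta,\gamma)$, on the family of $n$-variate Gaussian distributions. The member $(1,1)$ has the Fisher metric and the Kullback-Leibler information. We prove that for $n\ge2$ and $0<\beta\le\gamma$ each of these geometries is determined by its metric. On any connected open set, every conjugate symmetric statistical connection for the metric is an $\alpha$-connection, and only the two given connections are flat. No invariance is assumed, whereas the known characterization for the Fisher metric requires left invariance. In the same range we determine all statistical structures of constant curvature, flat ones included, whose metric is merely conformal to the given one. We also show that, for $n\ge2$, an affine invariant metric on the family is locally Hessian only if it is the Fisher metric, up to a constant factor and a rescaling of the mean. Uniqueness fails for $\beta=0$, and it fails for the Fisher metric when $n=1$.

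*Mathematics Subject Classification.* 53B12, 53A15, 62B11.

*Key words and phrases.* dual affine connections, Hessian metric, Codazzi equation, conformal divergence, $(\beta,\gamma)$-divergence, Kullback-Leibler information.

## §1. Introduction

In the theory of Amari [1], a convex potential produces a Riemannian metric, two flat connections dual to each other, and a divergence. The metric usually carries less information than the connections. Euclidean and hyperbolic spaces, for instance, have many dually flat structures (Kito [11]).

Yoshizawa and Tanabe [19] equipped the family $\mathfrak N$ of Gaussian distributions $N(\mu,\Sigma)$ on $R^n$ with the charts $(\theta,\Theta)=(\Sigma^{-(\beta+1)/2}\mu,(2\Sigma)^{-\gamma})$ and the potentials

$$\Psi_{\beta,\gamma}=2^{-(\beta+1)}\theta^T\Theta^{-\beta/\gamma}\theta-\frac1{2\gamma}\log\det\Theta+\frac n2\log\pi. \tag{1}$$

They obtained a dually flat geometry for each $0<\beta<\gamma$. Their two main theorems concern $(\beta,\gamma)=(1,1)$. They exhibit the dual connections [19, Theorem 4.9] and identify the divergence with the Kullback-Leibler information [19, Theorem 4.10].

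These are existence results, and the uniqueness results we know of assume a symmetry. Furuhata-Inoguchi-Kobayashi [7] for $n=1$, and Kobayashi-Ohno [12] for general $n$, regard $\mathfrak N$ as a solvable Lie group. They prove that a *left invariant* conjugate symmetric statistical connection for the Fisher metric is an $\alpha$-connection. Ishi-Kobayashi-Okuda [10] classify the $GL(n,R)$-invariant statistical connections on the subfamily with zero means, where four flat ones occur for $n\ge3$.

This paper gives uniqueness with no symmetry assumption. For $n\ge2$ and any connected open set $U\subset\mathfrak N$ we prove the following.

1. For $0<\beta\le\gamma$, the conjugate symmetric statistical connections on $U$ for the Hessian metric of (1) are exactly its $\alpha$-connections. Only $\alpha=\pm1$ is flat.
2. In the same range, the structures of constant curvature on $U$ with a *conformal* metric form an explicit finite dimensional family. Up to duality, they are obtained by dividing the divergence by one function of each argument.
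3. A Bregman divergence on $U$, in any chart, whose Hessian is the Fisher metric is the Kullback-Leibler information or its reverse.
4. Every affine invariant metric on $\mathfrak N$ has exactly two statistical connections of constant curvature on $U$. They are flat only for the Fisher metric, up to a constant factor and a rescaling of $\mu$.

Statements 1 and 2 remain true when the power of $\Theta$ in (1) is replaced by the reciprocal of any positive, nonconstant, analytic, matrix concave function.

Flatness imposes a quadratic equation on the cubic form, from which Amari-Armstrong [2] derived obstructions to existence. We use instead the *linear* integrability condition of the Codazzi equation. Conditions of this kind are classical for Codazzi 2-tensors (see Derdziński-Shen [5]). The main step is to solve this condition, and a conformally invariant weakening of it, at a single point. Analyticity of the given geometry does the rest.

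Section 2 solves the linear equation. Section 3 proves statements 1 and 2 (Theorem 3.5). Section 4 proves statements 3 and 4 (Theorems 4.1 and 4.2) and gives the counterexamples for $\beta=0$ and $n=1$. All tensor fields are smooth, and the notation is as follows.

- $\mathfrak S_n$, $\mathfrak S_n^+$: the real symmetric $n\times n$ matrices, and the positive definite ones
- $W=R^n$, with elements $u,v,w$
- $S$: the traceless matrices in $\mathfrak S_n$, with elements $A,B,D$ and $\langle A,B\rangle=Tr(AB)$
- $A_0$: the traceless part of a matrix $A$
- $u\cdot v=\frac12(uv^T+vu^T)$
- $(X\wedge Y)T=\langle Y,T\rangle X-\langle X,T\rangle Y$
- $\sum_{\rm cyc}$: the cyclic sum over $X,Y,Z$
- $m=n(n+3)/2=\dim\mathfrak N$

## §2. A Linear Equation for Cubic Forms

A *statistical structure* $(g,\nabla)$ consists of a Riemannian metric and a torsion-free connection with $\nabla g$ totally symmetric. Let $\hat\nabla$ be the Levi-Civita connection and $R$ its curvature. Write $\nabla=\hat\nabla+K$. The *cubic form* $C(X,Y,Z)=g(K_XY,Z)=-\frac12(\nabla_Xg)(Y,Z)$ is symmetric. The *$\alpha$-connections* are $\nabla^{(\alpha)}=\hat\nabla+\alpha K$, and the dual connection is $\nabla^*=\nabla^{(-1)}$. We have

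$$R^\nabla(X,Y)=R(X,Y)+[K_X,K_Y]+(\hat\nabla_XK)_Y-(\hat\nabla_YK)_X. \tag{2}$$

The structure is *conjugate symmetric* if $R^\nabla=R^{\nabla^*}$, that is, if the Codazzi equation $(\hat\nabla_XK)_Y=(\hat\nabla_YK)_X$ holds. It has *constant curvature* $\kappa$ if $R^\nabla(X,Y)=\kappa X\wedge Y$. Separating the self-adjoint and skew-adjoint parts of (2), we see that this is equivalent to the Codazzi equation together with

$$R(X,Y)+[K_X,K_Y]=\kappa X\wedge Y. \tag{3}$$

The dually flat structures are those with $\kappa=0$.

**Definition 2.1.** Let $\Omega$ be an algebraic curvature tensor on a Euclidean space $V$. For a symmetric trilinear form $C$ put
$$E_C(X,Y,Z;T)=\sum_{\rm cyc}C(\Omega(X,Y)T,T,Z).$$
Let $\mathcal L_0(\Omega)$ be the space of all $C$ with $E_C=0$. Let $\mathcal L(\Omega)$ be the space of all $C$ such that

$$E_C(X,Y,Z;T)=\sum_{\rm cyc}\langle X,T\rangle F(Y,Z;T) \tag{4}$$

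for some trilinear $F$ that is skew in its first two arguments.

If $C\in\mathcal L(\Omega)$ and $T\perp X,Y,Z$, then $E_C(X,Y,Z;T)=0$. We call this equation *the test $(X,Y,Z;T)$*. For $\xi\in V$ we put $C_\xi(X,Y,Z)=\sum_{\rm cyc}\langle\xi,X\rangle\langle Y,Z\rangle$.

**Lemma 2.1.** *Let $C(X,Y,Z)=\langle K_XY,Z\rangle$ be symmetric.*

(i) *If $\Omega(X,Y)=[K_X,K_Y]$, then $C\in\mathcal L_0(\Omega)$. The cubic form of a conjugate symmetric structure lies in $\mathcal L_0(R)$ at every point.*

(ii) *$C_\xi$ lies in $\mathcal L(\Omega)$, with $F(Y,Z;T)=\langle\Omega(Y,Z)T,\xi\rangle$.*

(iii) *Adding $\Phi X\wedge Y+X\wedge\Phi Y$ to $\Omega(X,Y)$, with $\Phi$ self-adjoint, does not change $\mathcal L$. If $\Phi$ is scalar, it does not change $\mathcal L_0$.*

(iv) *For orthonormal $X,Y,Z,T$, the number $\langle[K_X,K_Y]Z,T\rangle$ does not change when $C_\xi$ is added to $C$.*

*Proof.* (i) We have $-2E_C=\langle\sum_{\rm cyc}[\Omega(X,Y),K_Z]T,T\rangle$. The first assertion is therefore the Jacobi identity. For the second, regard $K$ as a 1-form with values in endomorphisms. The Codazzi equation says $d^{\hat\nabla}K=0$. Applying $d^{\hat\nabla}$ again gives $\sum_{\rm cyc}[R(X,Y),K_Z]=0$.

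(ii) Expand $C_\xi$, and use $\langle\Omega(X,Y)T,T\rangle=0$ and the first Bianchi identity.

(iii) The terms containing $\langle\Phi X,T\rangle$ and its cyclic images cancel. What remains is the right side of (4) with $F(Y,Z;T)=C(Y,\Phi Z,T)-C(\Phi Y,Z,T)$.

(iv) The number equals $\langle K_YZ,K_XT\rangle-\langle K_XZ,K_YT\rangle$. Its first term increases by
$$\langle\xi,X\rangle C(Y,Z,T)+\langle\xi,Y\rangle C(X,Z,T)+\langle\xi,Z\rangle C(X,Y,T)+\langle\xi,T\rangle C(X,Y,Z),$$
which is symmetric in $X$ and $Y$. □

**Definition 2.2.** Let $n\ge2$, and let $V=W\oplus S\oplus R\mathbf e$ be an orthogonal sum with $|\mathbf e|=1$. The *model form* with parameters $(p,x,y,z)$ is given at $X=u+A+\tau\mathbf e$ by

$$C^0(X,X,X)=2Tr(A^3)+3p\,u^TAu+3\tau(x|A|^2+z|u|^2)+y\tau^3. \tag{5}$$

It is *nondegenerate* if
$$q:=p(x-z)\ne0,\qquad \Delta:=p^2+(x-z)(2x+z-y)\ne0 .$$

For the rest of this section $C^0$ is nondegenerate, $K$ is its tensor, and $\Omega(X,Y)=[K_X,K_Y]$. The operator $K_{\mathbf e}$ acts on $W$, $S$ and $R\mathbf e$ by the scalars $z$, $x$ and $y$. Moreover
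$$K_Au=pAu,\qquad K_AB=(AB+BA)_0+x\langle A,B\rangle\mathbf e,\qquad K_uv=p(u\cdot v)_0+z\langle u,v\rangle\mathbf e .$$
Taking commutators, we find

$$\begin{aligned}
&\Omega(A,\mathbf e)=x(y-x)A\wedge\mathbf e,\qquad \Omega(A,B)\mathbf e=\Omega(u,v)\mathbf e=0,\\
&\Omega(A,B)w=p^2[A,B]w,\qquad \Omega(A,B)D=[[A,B],D]\quad(D\perp A,B),\\
&\Omega(u,\mathbf e)A=\Omega(u,A)\mathbf e=qAu,\qquad \Omega(u,\mathbf e)v=-q\,u\cdot v\quad(v\perp u),\\
&\Omega(u,v)B=\tfrac12p^2[uv^T-vu^T,B].
\end{aligned} \tag{6}$$

We shall use that the commutators $[A,B]$ span $\mathfrak{so}(n)$, and that $W$ and $S$ are nontrivial irreducible real $\mathfrak{so}(n)$-modules.

**Lemma 2.2.** *If $C\in\mathcal L(\Omega)$, there are constants $x',z'$ such that*
$$C(\mathbf e,u,v)=z'\langle u,v\rangle,\qquad C(\mathbf e,u,A)=0,\qquad C(\mathbf e,A,B)=x'\langle A,B\rangle .$$

*Proof.* The test $(A,B,\mathbf e;w)$ gives $C(\mathbf e,[A,B]w,w)=0$. So $C(\mathbf e,\cdot,\cdot)$ is $\mathfrak{so}(n)$-invariant on $W$, and the first formula follows.

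Define $L:S\to W$ by $\langle L(A),u\rangle=C(\mathbf e,u,A)$. The test $(u,A,B;\mathbf e)$ gives $C(\mathbf e,Au,B)=C(\mathbf e,Bu,A)$, that is,

$$A\,L(B)=B\,L(A). \tag{7}$$

*Case $n\ge3$.* Suppose $Bw=0$ with $w\neq0$. By (7), $w\cdot L(B)$ is orthogonal to $S$, so it is a scalar matrix. Its rank is at most 2, so it vanishes, and $L(B)=0$. Singular matrices span $S$, hence $L=0$.

Fix $D\ne0$. The test $(A,B,\mathbf e;D)$ gives $C(\mathbf e,[J,D],D)=0$ for $J=[A,B]$ with $A,B\perp D$. We claim that these commutators span $\mathfrak{so}(n)$.

Otherwise some $J\ne0$ is orthogonal to all of them. The skew form $\langle[J,A],B\rangle$ on $S$ then vanishes on a hyperplane, so $\mathrm{ad}\,J$ has rank at most 2 on $S$. Let $\nu_i$ be the eigenvalues of $J$, with $\nu_2=-\nu_1\ne0$. The eigenvalues of $\mathrm{ad}\,J$ on $\mathfrak S_n$ are $\nu_i+\nu_j$ for $i\le j$. Among these, $2\nu_1$, $2\nu_2$ and at least one of $\nu_1+\nu_3$, $\nu_2+\nu_3$ are nonzero. This contradiction proves the claim.

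Thus $C(\mathbf e,\cdot,\cdot)$ is invariant on $S$, and the third formula follows.

*Case $n=2$.* Extend all forms complex multilinearly, and put
$$e_0=\mathbf e,\qquad e_{\pm1}=(1,\pm\sqrt{-1})^T/\sqrt2,\qquad e_{\pm2}=e_{\pm1}e_{\pm1}^T .$$
Then $\langle e_i,e_j\rangle=\delta_{i,-j}$. Write $\bar\imath=-i$, $C_{ijk}=C(e_i,e_j,e_k)$, $\Omega_{ij}=\Omega(e_i,e_j)$ and $F_j=F(e_2,e_0;e_j)$. Since $C$ is real, it suffices to prove $C_{0\bar12}=C_{012}=C_{022}=0$.

Taking $u=e_1$, $A=e_2$, $B=e_{\bar2}$ in the test that gave (7), we get $C_{0\bar12}=0$.

The nonzero components of $C^0$ are $C^0_{2\bar1\bar1}=C^0_{\bar211}=p$, $C^0_{02\bar2}=x$, $C^0_{01\bar1}=z$ and $C^0_{000}=y$, up to permutation. Hence
$$\begin{aligned}
&\Omega_{0\bar2}e_2=x(y-x)e_0,&&\Omega_{\bar22}e_2=-x^2e_2,&&\Omega_{\bar22}e_1=-p^2e_1,&&\Omega_{1\bar1}e_2=p^2e_2,\\
&\Omega_{0\bar1}e_1=z(y-z)e_0,&&\Omega_{0\bar1}e_2=-qe_1,&&\Omega_{\bar12}e_1=-xz\,e_2,&&\Omega_{\bar12}e_0=qe_1 .
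\end{aligned}$$
The vectors $\Omega_{20}e_1$, $\Omega_{20}e_2$, $\Omega_{0\bar2}e_1$, $\Omega_{\bar12}e_2$, $\Omega_{1\bar1}e_0$, $\Omega_{21}e_0$ and $\Omega_{21}e_2$ vanish. Polarize (4) in $T$ and evaluate it on the basis vectors whose indices are shown on the left:

$$\begin{aligned}
(2,0,\bar2;2,1):&\quad (xy-2x^2-p^2)C_{012}=F_1,\\
(2,0,\bar1;1,1):&\quad (zy-z^2-xz)C_{012}=F_1,\\
(2,0,\bar2;2,2):&\quad (xy-2x^2)C_{022}=F_2,\\
(2,0,\bar1;1,2):&\quad (zy-z^2-xz)C_{022}-qC_{112}=F_2,\\
(1,\bar1,2;2,0):&\quad p^2C_{022}+qC_{112}=0 .
\end{aligned}$$

The first two lines give $\Delta C_{012}=0$, and the last three give $\Delta C_{022}=0$. □

**Proposition 2.3.** *For a nondegenerate model form,*
$$\mathcal L(\Omega)=RC^0+\{C_\xi\mid\xi\in V\},\qquad \mathcal L_0(\Omega)=RC^0 .$$
*Moreover $\langle\Omega(X,Y)Z,T\rangle\ne0$ for some orthonormal $X,Y,Z,T$.*

*Proof.* The last assertion follows from $\langle\Omega(A,B)u,v\rangle=p^2v^T[A,B]u$. The inclusions $\supset$ follow from Lemma 2.1.

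Let $C\in\mathcal L(\Omega)$. Subtracting some $C_\xi$ with $\xi\perp\mathbf e$, we arrange $C(\mathbf e,\mathbf e,X)=0$ for $X\perp\mathbf e$. The constants $(x',z')$ of Lemma 2.2 equal $(x,z)$ for $C^0$ and $(1,1)$ for $C_{\mathbf e}$. As $x\ne z$, we may subtract a combination of these two forms to reach

$$C(\mathbf e,X,Y)=y'\langle\mathbf e,X\rangle\langle\mathbf e,Y\rangle \tag{8}$$

for a constant $y'$. We show that now $C=0$.

Let $v\perp u$ and $B\perp A$. By (6) and (8), the test $(u,A,\mathbf e;v+B)$ reads $C(A,v+B,Bu-u\cdot v)=0$. Separating the degrees in $v$ and $B$, we obtain

$$C(A,B,Bu)=0,\qquad C(A,v,u\cdot v)=0,\qquad C(A,v,Bu)=C(A,B,u\cdot v). \tag{9}$$

*Components on $S\times S\times W$.* Invertible matrices are dense in $S$. So the first equation of (9) gives $C(A,B,w)=0$ whenever $A\perp B$. Thus $C(A,B,w)=\langle A,B\rangle\ell(w)$ for a linear form $\ell$. The second equation becomes $(u^TAv)\ell(v)=0$ for $u\perp v$, whence $\ell=0$.

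*Components on $S\times W\times W$ and $S\times S\times S$.* Define $G_A\in\mathfrak S_n$ and $A*B\in S$ by
$$v^TG_Aw=C(A,v,w),\qquad \langle A*B,D\rangle=C(A,B,D).$$
The third equation of (9) says that $G_AB-A*B$ is a scalar matrix for $B\perp A$. In particular $G_AB$ is symmetric, so $[G_A,B]=0$ for these $B$. The test $(u,v,\mathbf e;A)$ gives $C(A,Av,u)=C(A,Au,v)$, so $[G_A,A]=0$ as well.

Hence $G_A=\ell'(A)I$ for a linear form $\ell'$, and $A*B=\ell'(A)B$ for $A\perp B$. Since $A*B=B*A$ and $\dim S\ge2$, we get $\ell'=0$. Therefore $G_A=0$, and $C(A,A,B)=0$ for $A\perp B$. The odd function $C(A,A,A)$ is then constant on the unit sphere of $S$, so it vanishes. We have shown that $C(A,\cdot,\cdot)=0$ for all $A$.

*Components on $W\times W\times W$.* For $v\perp u$, the test $(A,B,u;v)$ now gives $C(Jv,v,u)=0$ for all $J\in\mathfrak{so}(n)$. Choosing $Jv=u$ yields $C(u,u,v)=0$. By the same argument on the unit sphere, $C$ vanishes on $W$.

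*The constant $y'$.* Choose $v\perp u$ and $A$ with $v^TAu\ne0$, and a unit vector $B\perp A$. Put $T=v+\mathbf e-B$. The test $(u,A,\mathbf e+B;T)$ gives
$$0=y'\langle\Omega(u,A)T,\mathbf e\rangle=-y'q\,v^TAu .$$
So $y'=0$, and the formula for $\mathcal L(\Omega)$ is proved.

For $\mathcal L_0(\Omega)$ it remains to show that $C_\xi\in\mathcal L_0(\Omega)$ forces $\xi=0$. Taking $Z=T\perp X,Y$ in Lemma 2.1(ii) gives $\langle\Omega(X,Y)T,\xi\rangle=0$. By (6), the choices $(X,Y,T)=(A,B,w)$ and $(u,v,B)$ give $\xi\perp W$ and $\xi\perp S$. The choice $(u,A,v)$, with $v\perp u$ and $v^TAu\neq0$, then gives $\xi\perp\mathbf e$. □

## §3. Rigidity of the Two Parameter Class

We first pass from one point to arbitrary open sets.

**Lemma 3.1.** *Let $T^0\not\equiv0$ be a real analytic tensor field on a connected manifold, and let $T$ be a smooth tensor field on a connected open set $U$. Suppose that $T=fT^0$ on a dense open set $U'\subset U$, with $f$ locally constant. Then $T$ is a constant multiple of $T^0$ on $U$.*

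*Proof.* At any $P\in U$, some partial derivative (possibly of order zero) of some component of $T^0$ is nonzero. On $U'$, near $P$, the function $f$ is the quotient of the corresponding derivatives of $T$ and $T^0$. This quotient is smooth near $P$, and its differential vanishes on a dense set. So $f$ extends to a locally constant function on $U$. □

A *conformal-projective change* of $(g,\nabla)$, in the sense of Matsuzoe [14], is a structure

$$\tilde g=e^{2\sigma}g,\qquad \tilde\nabla_XY=\nabla_XY+\omega(X)Y+\omega(Y)X-g(X,Y)(\omega^*)^\sharp, \tag{10}$$

where $\omega,\omega^*$ are 1-forms with $\omega+\omega^*=2d\sigma$, and $\sharp$ refers to $g$.

**Proposition 3.2.** *Let $(M,g,\nabla)$ be a connected real analytic statistical manifold of constant curvature. Suppose that, at one point, a linear homothety of the tangent space onto $V$ carries the cubic form $C$ to a nonzero multiple of a nondegenerate model form. Let $U\subset M$ be open and connected.*

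(i) *The conjugate symmetric statistical connections of $(U,g)$ are exactly the $\nabla^{(\alpha)}$, $\alpha\in R$. Only $\nabla$ and $\nabla^*$ have constant curvature.*

(ii) *If $(\tilde g,\tilde\nabla)$ is a statistical structure of constant curvature on $U$ and $\tilde g$ is conformal to $g$, then this structure or its dual has the form (10).*

*Proof.* By (3) and Lemma 2.1(iii), $R$ and $[K,K]$ have the same spaces $\mathcal L_0$ and $\mathcal L$. These spaces are kernels of analytic vector bundle homomorphisms, and such a homomorphism has its maximal rank on a dense open set. By Proposition 2.3 there is thus a dense open set $M'$ on which $\dim\mathcal L_0\le1$, $\dim\mathcal L\le m+1$, and $[K,K]$ is nonzero on some orthonormal quadruple. By Lemma 2.1(iv), $C$ is not of the form $C_\xi$ at any point of $M'$. So Lemma 2.1(i) and (ii) give

$$\mathcal L_0(R)=RC,\qquad \mathcal L(R)=RC\oplus\{C_\xi\}\qquad\text{on }M'. \tag{11}$$

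(i) Let $\tilde C$ be the cubic form of a conjugate symmetric connection. By Lemma 2.1(i) and (11), $\tilde C=fC$ on $U\cap M'$ with $f$ smooth. The Codazzi equations for $C$ and $\tilde C$ give $df(X)K_Y=df(Y)K_X$. At a point with $df\ne0$ all the $K_X$ would be proportional, contrary to $[K,K]\ne0$. Hence $df=0$, and Lemma 3.1 gives $\tilde C=\alpha C$ on $U$.

Conversely, every $\nabla^{(\alpha)}$ satisfies the Codazzi equation. By (2) and (3), its curvature agrees with $(\alpha^2-1)[K,K]$ on orthonormal quadruples. So it has constant curvature only for $\alpha=\pm1$.

(ii) Write $\tilde g=e^{2\sigma}g$. Let $\tilde R$ be its Riemannian curvature, let $\tilde K$ be the difference tensor of $(\tilde g,\tilde\nabla)$, and put $\tilde C=g(\tilde K_\cdot\,\cdot,\cdot)$. A conformal change gives
$$\tilde R(X,Y)=R(X,Y)+\Phi X\wedge Y+X\wedge\Phi Y$$
with $\Phi$ self-adjoint. So $\tilde C\in\mathcal L_0(\tilde R)\subset\mathcal L(R)$. By (11), $\tilde C=fC+C_\xi$ on $U\cap M'$, with $f$ smooth.

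On orthonormal quadruples, (3) and Lemma 2.1(iv) give
$$[K,K]=-R=-\tilde R=[\tilde K,\tilde K]=f^2[K,K].$$
Hence $f=\pm1$. Apply Lemma 3.1 to the trace-free parts of $\tilde C$ and $C$. After passing to the dual structure if necessary, we have $\tilde C=C+C_\xi$ on all of $U$, with $\xi$ smooth. The formula for the Levi-Civita connection of $e^{2\sigma}g$ now gives (10), with $\omega=d\sigma+\xi^\flat$ and $\omega^*=d\sigma-\xi^\flat$. □

Next we determine which changes (10) of a flat structure have constant curvature. Let $\psi$ be a function with positive definite Hessian $g$ in a global chart $\zeta$ of dimension $m\ge3$. Let $\nabla$ be the flat connection of this chart. Put $\zeta^*=\partial\psi/\partial\zeta$, $\phi=\langle\zeta,\zeta^*\rangle-\psi$, and
$$\mathcal D(P,Q)=\psi(P)+\phi(Q)-\langle\zeta(P),\zeta^*(Q)\rangle .$$

**Definition 3.1.** An *admissible pair* on $U$ is a pair of functions, positive on $U$, of the form
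$$\lambda=a_0+\langle a,\zeta\rangle+a_1\psi,\qquad \rho=b_0+\langle b,\zeta^*\rangle+b_1\phi$$
with constant coefficients. For such a pair we put

$$\mathcal D_{\lambda,\rho}(P,Q)=\frac{\mathcal D(P,Q)}{\lambda(P)\rho(Q)},\qquad \kappa(\lambda,\rho)=a_0b_1+a_1b_0-\langle a,b\rangle . \tag{12}$$

Following Eguchi [6], $\mathcal D_{\lambda,\rho}$ *induces* the structure defined on the diagonal $P=Q$ by
$$\tilde g(X,Y)=-X_PY_Q\mathcal D_{\lambda,\rho},\qquad \tilde g(\tilde\nabla_XY,Z)=-X_PY_PZ_Q\mathcal D_{\lambda,\rho}.$$
By the Leibniz rule, this is (10) with $\tilde g=g/(\lambda\rho)$, $\omega=-d\log\lambda$ and $\omega^*=-d\log\rho$.

Rescaled divergences are well known [3, 14], and Wong-Yang [18] give a constant curvature criterion when one argument is rescaled. We need the following two-sided version.

**Lemma 3.3.** *On a connected open set $U$, a change (10) of the flat structure $(g,\nabla)$ has constant curvature $\kappa$ if and only if it is induced by some $\mathcal D_{\lambda,\rho}$ with $\kappa(\lambda,\rho)=\kappa$. If $\kappa=0$, then*

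$$\mathcal D_{\lambda,\rho}(P,Q)=\tilde\psi(P)+\tilde\phi(Q)-\langle\tilde\zeta(P),\tilde\zeta^*(Q)\rangle, \tag{13}$$

*where the maps $\tilde\zeta,\tilde\zeta^*$ on $U$ are locally dual affine charts of the changed structure, with dual potentials $\tilde\psi,\tilde\phi$.*

*Proof.* Since $\nabla$ is flat and $\nabla g$ is symmetric, (10) gives
$$R^{\tilde\nabla}(X,Y)Z=d\omega(X,Y)Z+\Pi(X,Z)Y-\Pi(Y,Z)X-g(Y,Z)\Lambda X+g(X,Z)\Lambda Y,$$
where
$$\Pi=\nabla\omega-\omega\otimes\omega,\qquad g(\Lambda\,\cdot,\cdot)=\nabla^*\omega^*-\omega^*\otimes\omega^*+g(\omega,\omega^*)g .$$
Evaluating first on orthonormal $X,Y,Z$, we see that the curvature is the constant $\kappa$ if and only if
$$d\omega=0,\qquad \Pi=fg,\qquad \Lambda=-(f+\kappa e^{2\sigma})I$$
for some function $f$.

When $d\omega=0$, write locally $\omega=-d\log\lambda$ and put $\rho=e^{-2\sigma}/\lambda$. Then $\omega^*=-d\log\rho$, and the remaining conditions become

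$$\nabla d\lambda=a_1g,\qquad \nabla^*d\rho=b_1g,\qquad a_1\rho+b_1\lambda-g(d\lambda,d\rho)=\kappa \tag{14}$$

for some functions $a_1,b_1$. The tensors $\nabla\nabla d\lambda$ and $\nabla g$ are symmetric, so $da_1\otimes g$ is symmetric and $a_1$ is locally constant. The same holds for $b_1$.

The first two equations of (14) therefore say that $(\lambda,\rho)$ is locally admissible. In that case $g(d\lambda,d\rho)=\langle a+a_1\zeta^*,b+b_1\zeta\rangle$, so the third equation reads $\kappa(\lambda,\rho)=\kappa$.

The local function $\lambda$ is unique up to a positive factor, and $1$, $\psi$ and the components of $\zeta$ are linearly independent on every open set. So the ray through $(a_0,a,a_1)$ is constant on $U$, and $\lambda$ is globally defined. The coefficients of $\rho$ are then constant on $U$ for the same reason. This proves the first assertion.

For the second, put $\mathbf x=(1,\zeta,\psi)$, $\mathbf y=(\phi,-\zeta^*,1)$, $\mathbf x_0=(b_1,-b,b_0)$ and $\mathbf y_0=(a_0,a,a_1)$. Then
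$$\mathcal D(P,Q)=\langle\mathbf x(P),\mathbf y(Q)\rangle,\qquad \lambda=\langle\mathbf x,\mathbf y_0\rangle,\qquad \rho=\langle\mathbf x_0,\mathbf y\rangle,\qquad \kappa=\langle\mathbf x_0,\mathbf y_0\rangle .$$
If $\kappa=0$, there is a basis of $R^{m+2}$ ending with $\mathbf x_0$ whose dual basis begins with $\mathbf y_0$. In these bases $\mathbf x/\lambda=(1,\tilde\zeta,\tilde\psi)$ and $\mathbf y/\rho=(\tilde\phi,-\tilde\zeta^*,1)$, which gives (13).

As $\tilde g=\langle d\tilde\zeta,d\tilde\zeta^*\rangle$ is nondegenerate, both maps are local charts. By Eguchi's formulas they are affine for $\tilde\nabla$ and for its dual, respectively. The Legendre relations hold because (13) vanishes on the diagonal together with its first derivatives. □

We now turn to the potentials (1), in a more general form. For $c>0$ and a real analytic function $h:(0,\infty)\to(0,\infty)$, put

$$\Psi=\tfrac12\theta^Th(\Theta)^{-1}\theta-c\log\det\Theta,\qquad \zeta=(\theta,\Theta)\in R^n\times\mathfrak S_n^+ . \tag{15}$$

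This is a real analytic function. Up to an additive constant, (1) is the case $h(t)=2^\beta t^{\beta/\gamma}$, $c=1/(2\gamma)$, where $\gamma>0$.

We call $h$ *matrix concave of order $n$* if $\Theta\mapsto h(\Theta)$ is concave on $\mathfrak S_n^+$. The next criterion is in substance known from operator convexity (see Hansen [8] and Ando-Hiai [4]).

**Proposition 3.4.** *The Hessian of (15) is everywhere positive definite if and only if $h$ is matrix concave of order $n$. For (1) with $\gamma>0$, this means $0\le\beta\le\gamma$.*

*Proof.* Along a straight line put $G=h(\Theta)$ and $w=G^{-1}\theta$. Then
$$\ddot\Psi=(\dot\theta-\dot Gw)^TG^{-1}(\dot\theta-\dot Gw)-\tfrac12w^T\ddot Gw+c\,Tr[(\Theta^{-1}\dot\Theta)^2].$$
If always $\ddot G\le0$, this is positive for every nonzero direction. If $w^T\ddot Gw>0$ somewhere, take $\dot\theta=\dot Gw$ and enlarge $w$ to make $\ddot\Psi$ negative. Finally, $t^p$ is operator concave for $0\le p\le1$ and is not concave for other $p$. □

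**Theorem 3.5.** *Let $n\ge2$ and $c>0$. Let $h$ be positive, real analytic, nonconstant and matrix concave of order $n$. This includes (1) for all $0<\beta\le\gamma$. Let $(g,\nabla,\nabla^*)$ and $\mathcal D$ be the dually flat structure and divergence of (15), and let $U$ be a connected open set.*

(i) *A statistical connection for $g$ on $U$ is conjugate symmetric if and only if it equals $\nabla^{(\alpha)}$ for some $\alpha\in R$. It is flat if and only if it equals $\nabla$ or $\nabla^*$.*

(ii) *The statistical structures of constant curvature $\kappa$ on $U$ whose metric is conformal to $g$ are exactly those induced by $\mathcal D_{\lambda,\rho}$, for admissible pairs with $\kappa(\lambda,\rho)=\kappa$, and their duals.*

*Proof.* As $h$ is positive and concave on $(0,\infty)$, we have $0\le th'(t)\le h(t)$. Choose $t$ with $h'(t)>0$, and put $p=th'(t)/h(t)\in(0,1]$. In the affine coordinates $\theta=\sqrt{c\,h(t)}\,u$, $\Theta=t(I+\Xi)$,
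$$\Psi=\text{affine}+\frac c2\bigl(|u|^2+Tr\,\Xi^2\bigr)-\frac c6\bigl(2Tr\,\Xi^3+3p\,u^T\Xi u\bigr)+O(4).$$
Put $\Xi=A+\tau I/\sqrt n$. The cubic form at $(0,tI)$ is then a nonzero multiple of (5), with $x=y=2/\sqrt n$ and $z=p/\sqrt n$. We have
$$q=\frac{p(2-p)}{\sqrt n}>0,\qquad \Delta=p^2+\frac{4-p^2}{n}>0 .$$
So Proposition 3.2 applies. Its first part gives (i). Its second part and Lemma 3.3 give (ii). □

Besides the powers, the theorem covers for example $h(t)=\log(1+t)$ and $h(t)=t/(1+t)$.

## §4. The Kullback-Leibler Information and the Affine Invariant Metrics

Take $(\beta,\gamma)=(1,1)$, with the pairing $\theta^T\eta+Tr(\Theta H)$ of [19]. The dual charts are
$$\zeta=(\Sigma^{-1}\mu,\tfrac12\Sigma^{-1}),\qquad \zeta^*=(\mu,-\Sigma-\mu\mu^T).$$
Here $\psi$ is the cumulant function, $\phi$ is the negative entropy, and $g$ is the Fisher metric
$$g^F=d\mu^T\Sigma^{-1}d\mu+\tfrac12Tr[(\Sigma^{-1}d\Sigma)^2].$$
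The connections $\nabla$ and $\nabla^*$ are the exponential and mixture connections. By [19, Theorem 4.10],
$$\mathcal D(P,Q)=KL(Q\|P)=\int\log\frac{dQ}{dP}\,dQ .$$

The following is a converse of the two main theorems of [19].

**Theorem 4.1.** *Let $n\ge2$, and let $U\subset\mathfrak N$ be open and connected.*

(i) *Every conjugate symmetric statistical connection of $(U,g^F)$ is an $\alpha$-connection of Amari. The exponential and mixture connections are the only flat ones.*

(ii) *Let $\chi:U\to R^m$ be any chart, and let $f$ be a function on $\chi(U)$ whose Hessian is a metric conformal to $g^F$. Let*
$$\mathcal B(P,Q)=f(\chi(P))-f(\chi(Q))-df_{\chi(Q)}(\chi(P)-\chi(Q))$$
*be its Bregman divergence. Then there is an admissible pair with $\kappa(\lambda,\rho)=0$ such that one of $\mathcal B(P,Q)$ and $\mathcal B(Q,P)$ is, identically on $U\times U$,*
$$\frac{KL(Q\|P)}{\lambda(P)\rho(Q)} .$$

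(iii) *If the Hessian of $f$ is $g^F$ itself, then $\mathcal B(P,Q)\equiv KL(Q\|P)$ or $\mathcal B(P,Q)\equiv KL(P\|Q)$ on $U\times U$.*

*Proof.* Part (i) is a case of Theorem 3.5(i).

For (ii), the flat connection of $\chi$ and the Hessian of $f$ form a dually flat structure. By Theorem 3.5(ii), this structure or its dual is induced by some $\mathcal D_{\lambda,\rho}$ with $\kappa(\lambda,\rho)=0$. In the first case $\chi$ and $f\circ\chi-\tilde\psi$ are affine functions of the map $\tilde\zeta$ in (13). This holds locally, and hence on the connected set $U$. Such changes do not alter a Bregman divergence, so $\mathcal B=\mathcal D_{\lambda,\rho}$. In the second case we use $\tilde\zeta^*$ and $\tilde\phi$, which exchanges the arguments.

For (iii), part (i) allows us to take $\lambda=\rho=1$ in the same argument. □

The rescalings in (ii) do occur, even globally. By Lemma 3.3, the pair $\lambda=1$, $\rho=1+|\mu|^2+Tr\,\Sigma$ gives a dually flat geometry on all of $\mathfrak N$.

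We finally let the metric vary. A metric on $\mathfrak N$ invariant under the affine group of $R^n$ is determined by an $O(n)$-invariant inner product on $W\oplus S\oplus RI$. Up to a constant factor and a rescaling of $\mu$, it is therefore one of

$$g_s=2\,d\mu^T\Sigma^{-1}d\mu+Tr[(\Sigma^{-1}d\Sigma)^2]+s\,[Tr(\Sigma^{-1}d\Sigma)]^2,\qquad s>-\frac1n . \tag{16}$$

Note that $g_0=2g^F$. The Fisher metrics of elliptical families are affine invariant (Mitchell [15]).

The existence part of the next theorem uses a power of the determinant as a potential, as in Ohara-Eguchi [16]. For the univariate $t$-distributions, structures of constant curvature appear in Inoguchi-Ohno [9]. Our point is the uniqueness.

**Theorem 4.2.** *Let $n\ge2$ and $s>-1/n$, and let $U\subset\mathfrak N$ be open and connected. The conjugate symmetric statistical connections of $(U,g_s)$ form a single family of $\alpha$-connections. Exactly two of them have constant curvature, and this curvature is $s$. In particular, $g_s$ admits a dually flat structure on $U$ if and only if $s=0$.*

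*Proof.* The case $s=0$ follows from Theorem 4.1, so let $s\ne0$. Use the chart $(\mu,\Sigma+\mu\mu^T)$, with flat connection $\nabla$. In this chart $\Psi_0=-\log\det\Sigma$ has Hessian $g_0$. Hence $\psi=e^{s\Psi_0}/s$ has Hessian $e^{s\Psi_0}g_s$, which is positive definite.

Apply Lemma 3.3 to this $\psi$, with $\lambda=s\psi$ and $\rho=1$. We obtain an analytic structure $(g_s,\tilde\nabla)$ on $\mathfrak N$ of constant curvature $s$, where
$$\tilde\nabla_XY=\nabla_XY-s\,d\Psi_0(X)Y-s\,d\Psi_0(Y)X .$$
Let primes denote derivatives in the direction $X$ in the chart. Since $g_s(X,X)=\Psi_0''+s(\Psi_0')^2$, the cubic form $C$ satisfies
$$-2C(X,X,X)=(\tilde\nabla_Xg_s)(X,X)=\Psi_0'''+6s\Psi_0'\,g_s(X,X)-2s^2(\Psi_0')^3 .$$

At $N(0,I)$ take $X=(u/\sqrt2,\Xi)$, with $\Xi=A+\tau rI$ and $r=(n(1+ns))^{-1/2}$. Then
$$g_s(X,X)=|u|^2+|A|^2+\tau^2,\qquad \Psi_0'=-nr\tau,\qquad \Psi_0'''=-2Tr\,\Xi^3-3u^T\Xi u .$$
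Thus $2C$ is the model form (5) with
$$p=1,\qquad x=2r(1+ns),\qquad z=r(1+2ns),\qquad y=2z .$$
Here $q=r>0$ and $\Delta=1+r^2(3+2ns)>0$. Proposition 3.2(i) completes the proof. □

For example, the Fisher metric of the $n$-variate $t$-distributions with fixed degrees of freedom $\nu>0$ corresponds to $s=-1/(\nu+n)$, by the information matrix in Lange-Little-Taylor [13]. For $n\ge2$ it is therefore not a Hessian metric on any nonempty open set.

**Remark 4.1.** The function $h$ in Theorem 3.5 must be nonconstant. If $h$ is constant, as for $\beta=0$, the structure is a product with a Euclidean factor in $\theta$. Adding $f(\theta_1)\,d\theta_1^3$ to the cubic form then preserves flatness for every smooth $f$. In particular, for $n\geq2$, the Hessian metric of the member $(0,\frac12)$ is not the Fisher metric, although [19] associates that member with the geometry of Skovgaard [17].

**Remark 4.2.** Theorem 4.1 fails for $n=1$. In that case $(\mathfrak N,g^F)$ is a hyperbolic plane, and a nonzero cubic form on a plane is preserved by only finitely many rotations. Rotating the exponential connection about a point gives infinitely many flat statistical connections for $g^F$. So the invariance assumption of [7] cannot be dropped for $n=1$, while that of [12] can be dropped for every $n\ge2$.

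## References

[1] S. Amari, *Differential-Geometrical Methods in Statistics*, Lecture Notes in Statist. 28, Springer (1985).

[2] S. Amari and J. Armstrong, *Curvature of Hessian manifolds*, Differential Geom. Appl. 33, 1–12 (2014).

[3] S. Amari, A. Ohara and H. Matsuzoe, *Geometry of deformed exponential families: invariant, dually-flat and conformal geometries*, Physica A 391, 4308–4319 (2012).

[4] T. Ando and F. Hiai, *Operator log-convex functions and operator means*, Math. Ann. 350, 611–630 (2011).

[5] A. Derdziński and C.-L. Shen, *Codazzi tensor fields, curvature and Pontryagin forms*, Proc. London Math. Soc. 47, 15–26 (1983).

[6] S. Eguchi, *Geometry of minimum contrast*, Hiroshima Math. J. 22, 631–647 (1992).

[7] H. Furuhata, J. Inoguchi and S. Kobayashi, *A characterization of the alpha-connections on the statistical manifold of normal distributions*, arXiv:2005.13927 (2020).

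[8] F. Hansen, *Extensions of Lieb's concavity theorem*, J. Stat. Phys. 124, 87–101 (2006).

[9] J. Inoguchi and Y. Ohno, *Homogeneous statistical manifolds*, arXiv:2408.01647 (2024).

[10] H. Ishi, H. Kobayashi and T. Okuda, *Invariant statistical connections on the multivariate centered Gaussian model and their moduli spaces*, arXiv:2605.30300 (2026).

[11] H. Kito, *On Hessian structures on the Euclidean space and the hyperbolic space*, Osaka J. Math. 36, 51–62 (1999).

[12] S. Kobayashi and Y. Ohno, *A characterization of the alpha-connections on the statistical manifold of multivariate normal distributions*, arXiv:2302.07471 (2023).

[13] K.L. Lange, R.J.A. Little and J.M.G. Taylor, *Robust statistical modeling using the t distribution*, J. Amer. Statist. Assoc. 84, 881–896 (1989).

[14] H. Matsuzoe, *On realization of conformally-projectively flat statistical manifolds and the divergences*, Hokkaido Math. J. 27, 409–421 (1998).

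[15] A.F.S. Mitchell, *The information matrix, skewness tensor and α-connections for the general multivariate elliptic distribution*, Ann. Inst. Statist. Math. 41, 289–304 (1989).

[16] A. Ohara and S. Eguchi, *Group invariance of information geometry on q-Gaussian distributions induced by beta-divergence*, Entropy 15, 4732–4747 (2013).

[17] L.T. Skovgaard, *A Riemannian geometry of the multivariate normal model*, Scand. J. Statist. 11, 211–223 (1984).

[18] T.-K.L. Wong and J. Yang, *Logarithmic divergences: geometry and interpretation of curvature*, arXiv:1906.09103 (2019).

[19] S. Yoshizawa and K. Tanabe, *Dual differential geometry associated with the Kullback-Leibler information on the Gaussian distributions and its 2-parameter deformations*, SUT J. Math. 35, 113–137 (1999).
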